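# SCALING EXPONENTS OF ROUTED LINEAR RESIDUAL NETWORKS: REALIZATION, CLASSIFICATION, AND UNDECIDABILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A quantized residual network of depth $D$ draws each layer from a finite library and applies it with step $1/D$. For libraries of separated modes, Patel and Soltanalian derived the scaling of its minimax approximation error from a measurable spectrum. They left noncommuting libraries open.

We determine exactly which exponents occur for finite libraries of rational linear blocks, with rational input and linear readout, optimal routing, and exact arithmetic. A positive real number is the depth exponent of such a system if and only if it is at least $1$ and is the limit of a computable sequence of rationals. Across library sizes $M\ge2$, the only further constraint on positive exponents is monotonicity.

The classification follows from a realization theorem. For each $K$, one fixed pair of $0/1$ matrices realizes, up to constants, every efficiently computable curve between $D^{-K}$ and $D^{-1}$ with log–log slope bounded by $K$. Only a two-dimensional readout changes, and the change can be arbitrarily small. For $K\ge2$, it is therefore undecidable from the exact weights whether the law is $\Theta(D^{-1})$ or $\Theta(D^{-K})$. Even coarse prediction at one depth, given in binary, is PSPACE-complete. The tasks are engineered, so these results limit general prediction guarantees and do not describe typical trained networks.

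## 1 INTRODUCTION

A depth scaling law compresses a family of approximation problems into one number:

$$W_D=D^{-\alpha+o(1)}. \tag{1}$$

Scaling exponents are usually fitted (Kaplan et al., 2020), and theory seeks to derive them from structure (Bahri et al., 2024). Patel & Soltanalian (2026) pursue this goal for residual networks that reuse a finite operation library. They introduce the shared-library reachable width $W_{D,M}$ and evaluate it when the operations write to separate coordinates. Their first open problem is to characterize this width for coherent and noncommuting operations.

**We ask two questions:** *Which exponents can a finite quantized library have? Can the exponent be computed when every weight is known?*

We answer both for linear blocks, the simplest operations that can fail to commute.

**Contributions.**

**C1. Realization of scaling surfaces.** A fixed library of $0/1$ matrices realizes every admissible depth–library surface as its readout varies (Theorem 6). For laws that decay at least as fast as $D^{-2}$, a variant gives every teacher the prescribed error (Theorem 7).

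**C2. The exact set of exponents.** The positive exponents of rational linear systems are precisely the limit-computable reals in $[1,\infty)$ (Theorem 8).

**C3. Undecidability with complete information.** No algorithm computes the exponent from the weights, even when a pure power law is promised (Theorem 9).

**C4. Hardness at finite depth.** Coarse prediction of a single resource point is PSPACE-complete (Theorem 10).

Sections A–F contain the proofs, and Section G states their scope.

## 2 THE RESOURCE OBJECT

A *linear residual system* consists of operations $A_1,\dots,A_J\in\mathbb Q^{d\times d}$, an input $x\in\mathbb Q^d$, and a rational readout matrix $C$. Throughout, $h=1/D$ and $[J]=\{1,\dots,J\}$. A route $w\in[J]^D$ produces

$$y(w)=C(I+hA_{w_D})\cdots(I+hA_{w_1})x. \tag{2}$$

For a nonempty library $Q\subseteq[J]$, let $\mathcal A_D(Q)=\{y(w):w\in Q^D\}$. The *ideal class* $\mathcal A_\infty(Q)$ is the closure of the set of outputs $CX(1)$, where

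$$\dot X=\sum_{i\in Q}u_i(t)A_iX,\qquad X(0)=x,$$

and $u(t)$ is a measurable probability vector. Elements of $\mathcal A_\infty([J])$ are called *teachers*.

**Definition 1** (Reachable width; Patel & Soltanalian, 2026). With Euclidean distance,

$$W_{D,M}=\min_{1\le|Q|\le M}\ \sup_{y\in\mathcal A_\infty([J])}\operatorname{dist}\bigl(y,\mathcal A_D(Q)\bigr),\qquad W_D=W_{D,J}. \tag{3}$$

The following upper bound is known (Sager et al., 2012; Soltanalian, 2026).

**Lemma 2** (First-order synthesis). *The Hausdorff distance between $\mathcal A_D(Q)$ and $\mathcal A_\infty(Q)$ is at most $c\|C\|/D$, where $c$ depends only on the operations and the input.*

All our constructions use one family of libraries.

**Definition 3** (Tree library). The library $\mathcal T_{J,s}$ has one basis vector $\mathbf 1_v$ for each word $v$ over $[J]$ of length at most $s$. Its input is $\mathbf 1_\varnothing$. Its operations satisfy $A_i\mathbf 1_v=\mathbf 1_{vi}$ for $|v|<s$, and $A_i\mathbf 1_v=0$ for $|v|=s$.

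These are strictly triangular $0/1$ matrices. They compute the truncated discrete signature of the route.

Several neighboring cases have simple laws.

**Proposition 4** (Rigid cases).

1. *If $J=1$, then $W_D$ is eventually zero or $W_D\asymp D^{-n}$ for an integer $n\ge1$.*
2. *If $A_iA_j=0$ for all $i,j$, then $W_D=0$ or $W_D\asymp D^{-1}$.*
3. *If the $A_i$ are strictly lower triangular and not all equal, and the task observes the whole end-to-end matrix, then $W_D\asymp D^{-1}$.*

In particular, a fully observed tree library with $J\ge2$ and $s\ge1$ has exponent $1$. The behavior below arises when it is observed through a task.

## 3 EVERY ADMISSIBLE SURFACE OCCURS

**Definition 5** (Admissible surface). Let $K\ge1$ be an integer. A function $a:\mathbb N\to\mathbb N$ is *$K$-admissible* if

$$a(0)=0,\qquad a(m)\ge m,\qquad |a(m+1)-a(m)|\le K,$$

and $a(m)$ is computable from the binary expansion of $m$ in space $o(m)$. A *$K$-admissible surface* is a list

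$$g_M(D)=2^{-a_M(\lfloor\log_2D\rfloor)},\qquad 2\le M\le J, \tag{4}$$

where $a_2\le\dots\le a_J$ are $K$-admissible.

Thus $D^{-K}\le g_M(D)\le2/D$. The space condition is mild, since polynomial time in the length of $m$ implies it. Up to constants and for suitable $K$, admissible laws include $D^{-\pi}$, $D^{-\sqrt2}\log^5D$, and $1/(D\log\log D)$.

Identify $\mathbb R^2$ with $\mathbb C$, and fix the set

$$S=\bigl\{t-\tfrac12+\mathrm iy:\ 0\le t\le1,\ |y|\le\sqrt t\,(1-t)\bigr\}. \tag{5}$$

**Theorem 6** (Realization). *Fix $J\ge2$ and $K\ge1$. There are $s=s(J,K)$ and a two-dimensional rational readout $C_0$ of $\mathcal T_{J,s}$ with the following property. For every $K$-admissible surface and rational $\varepsilon>0$, some rational readout $C$ with $\|C-C_0\|\le\varepsilon$ has ideal class $S$ and satisfies*

$$\boxed{\,W_{D,M}\asymp g_M(D)\quad\text{as }D\to\infty,\qquad 2\le M\le J.\,} \tag{6}$$

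*The best error for the fixed teacher $0$ obeys the same law. The readout is computable from $\varepsilon$ and a program for the surface.*

All these systems share their operations, input, and ideal class. Their readouts can agree to any prescribed tolerance. No measurement that is continuous in the readout can distinguish their laws at a fixed precision.

The phenomenon also occurs without an exceptional teacher.

**Theorem 7** (Every-teacher realization). *The same library can be chosen so that, for every $K$-admissible surface, some three-dimensional rational readout has ideal class $[-1,1]\times\{0\}^2$ and satisfies*

$$\min_{1\le |Q|\le M}\operatorname{dist}\bigl(y,\mathcal A_D(Q)\bigr)\asymp \frac{g_M(D)}D,\qquad 2\le M\le J, \tag{7}$$

*as $D\to\infty$, uniformly over all teachers $y$.*

Averaging or smoothing over teachers therefore leaves this law unchanged.

**Mechanism.** The route encodes a run of a counter machine that evaluates $g_M(D)$, and the readout checks the run. Three difficulties shape the proof.

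First, a layer-by-layer check would charge a false run only a high power of $1/D$, which would miss small exponents. We run the machine at coarser scales, built from a small power of $1/D$. A rigidity lemma then shows that cheating costs at least order $1/D$.

Second, two operations must carry both the run and several real parameters. High-order sigma–delta quantization supplies these to accuracy $D^{-K-1}$.

Third, false runs also create teachers, and the minimax width must account for them. We rotate the test value around the origin so that correct runs already approximate the entire ideal class.

## 4 THE EXACT SET OF EXPONENTS

A real number is *limit-computable* if it is the limit of a computable sequence of rationals. No convergence rate is required. The class contains all computable reals, as well as uncomputable ones such as halting probabilities.

**Theorem 8** (Classification). *Let $J\ge2$, and let $\alpha_2,\dots,\alpha_J$ be positive reals. The following are equivalent.*

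1. *Some linear residual system with $J$ operations has $W_{D,M}=D^{-\alpha_M+o(1)}$ for $2\le M\le J$.*
2. *Such a system exists with two outputs and all entries of $A_i,x,C$ in $\{-1,0,1\}$.*
3. *Each $\alpha_M$ is limit-computable, and $1\le\alpha_2\le\dots\le\alpha_J$.*

Necessity holds because an exponent is the limit of fitted slopes. The converse shows that, apart from Lemma 2 and monotonicity, exponents obey no other restriction.

The same set of exponents results if the blocks are ReLU networks with rational weights. Paired units implement linear blocks, and the necessity proof uses only Lipschitz continuity and exact evaluation.

## 5 FROM COMPLETE STRUCTURE TO PREDICTION

Fix $K\ge2$ and the two-operation library $\mathcal T_{2,s(2,K)}$. A predictor receives the exact rational readout, so it knows the whole system.

**Theorem 9** (Undecidability).

1. *No algorithm distinguishes $W_D\asymp D^{-1}$ from $W_D\asymp D^{-K}$, even when one of the two is promised.*
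2. *No algorithm decides whether an exponent as in (1) exists, even with an oracle for the halting problem.*

The no-extrapolation theorem of Patel & Soltanalian (2026) concerns the unseen tail of an infinite spectrum or cocycle. In Theorem 9, the system is finite and fully known.

At a specified depth the width is computable, but prediction remains hard.

**Theorem 10** (Finite-depth hardness). *Fix a rational $\varepsilon\in(0,1/2)$. Given a rational readout and a depth $D\ge2$ in binary, distinguishing*

$$W_D\ge D^{-1-\varepsilon}\qquad\text{from}\qquad W_D\le D^{-K+\varepsilon}$$

*is a PSPACE-complete promise problem.*

## 6 RELATED WORK AND CONCLUSION

**Positioning.** The model and the width come from Soltanalian (2026) and Patel & Soltanalian (2026). The former proves first-order synthesis and gives teachers for which it is sharp. The latter solves a spectral class and exhibits two register systems with equal marginal laws but different joint laws. Theorem 6 prescribes the depth law at every library size $2\le M\le J$ within one linear residual library. Cheng et al. (2026) study approximation rates for continuous flows, a different resource question.

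Classifying an asymptotic invariant by computability follows the example of Hochman & Meyerovitch (2010) and Meyerovitch (2011) for subshifts, and of Sapir et al. (2002) for Dehn functions. Undecidability is known for spectral gaps (Cubitt et al., 2015) and for boundedness of matrix products (Blondel & Tsitsiklis, 2000). Our products are uniformly bounded, and their factors tend to the identity. The closest algebraic result is the undecidability of inequalities between subword counts (Seki, 2012), which does not address approximation rates.

We use three classical tools: the product rule for subword counts (Chen et al., 1958), stable sigma–delta quantization (Daubechies & DeVore, 2003), and counter simulation of Turing machines (Minsky, 1967; Fischer et al., 1968). Simulating machines by piecewise linear motion is also an established idea (Asarin et al., 1995).

**Conclusion.** Spectral prediction succeeds for separated modes, but no algorithm extends it to all finite libraries. Two interacting operations already produce every exponent allowed by first-order synthesis and limit-computability. A predictive theory must therefore restrict the operations or the tasks.

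## A NOTATION AND THE ALGEBRA OF READOUTS

In Sections A–D, unspecified constants depend only on $J$ and $K$. Write $t_k=kh$.

Let $\binom wv$ count the occurrences of $v$ as a subsequence of $w$. By induction, coordinate $v$ of the tree state after $k$ layers is

$$s_{v,k}=h^{|v|}\binom{w_1\cdots w_k}{v}\in[0,1].$$

Put $s_v=s_{v,D}$. An *observable* is a finite rational linear combination of the $s_v$, with coefficients independent of $D$. Equivalently, it is a scalar readout of some tree library. A *running observable* is a finite sum of terms $O\,s_{v,k}$, where $O$ is an observable.

**Lemma 11** (Closure). *Observables form a $\mathbb Q$-algebra containing $h$. Running observables form an algebra containing $t_k$, and are closed under $G_k\mapsto h\sum_{l<k}G_l$. Their values at $k=D$ are observables.*

*Proof.* Count an occurrence of $v$ together with one further position:

$$(D-|v|)\binom wv=\sum_{|v'|=|v|+1}\binom{v'}v\binom w{v'}.$$

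Multiplying by $h^{|v|+1}$ gives

$$|v|\,hs_v=s_v-\sum_{|v'|=|v|+1}\binom{v'}v s_{v'}.$$

Since also $s_\varnothing=1=\sum_{i\in[J]}s_i$, multiplication by $h$ preserves observables.

Next, group pairs of occurrences of $u$ and $v$ by the union of their positions. This writes $\binom wu\binom wv$ as a fixed integer combination of $\binom w{v'}$ with $|v'|\le|u|+|v|$. Normalization introduces only nonnegative powers of $h$. The same identity holds for prefixes, so both classes are closed under products.

Finally, $t_k=\sum_is_{i,k}$ and $h\sum_{l<k}s_{v,l}=\sum_is_{vi,k}$. □

The tree height needed for an expression built from these operations can be bounded independently of its rational coefficients.

## B REAL PARAMETERS FROM TWO OPERATIONS

Set $p=K+1$ and $n=2J+4$. Let $(\Sigma a)_k=\sum_{l=1}^ka_l$, and write $\langle a,b\rangle_h=h\sum_{k=0}^{D-1}a_kb_k$. Functions are identified with their samples at the $t_k$.

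We use the stability theorem of Daubechies & DeVore (2003): *for each $p\ge1$ there is $C_p$ such that every real sequence with $|a_k|\le1/2$ admits signs $q_k\in\{-1,1\}$ satisfying*

$$\|\Sigma^p(a-q)\|_\infty\le C_p. \tag{8}$$

For a route $w$, set $q_k=-1$ if $w_k=1$, and $q_k=1$ otherwise. Then $z=h^p\Sigma^pq$ is a running observable with $|z_k|\le1$. Let $\nu_i=s_i$ be the frequency of letter $i$.

For $1\le i\le n$, put $\phi_i(t)=t^{p+i}(1-t)^{p+1}$. Let $(\psi_i)$ be the $L^2[0,1]$-dual basis in their span. These are rational polynomials. Define

$$\mu_i=\langle z,\psi_i\rangle_h,\qquad \zeta=z-\sum_i\mu_i\phi_i. \tag{9}$$

We call $\zeta$ the *signal*.

Choose an integer $B\ge\max_i\|\psi_i\|_\infty$, so that $|\mu_i|\le B$. Choose $b\in(0,1)$ so that $|\beta_i|\le2b$ implies $\|\sum_i\beta_i\phi_i^{(p)}\|_\infty\le1/4$ on $[0,1]$. Let $\mathsf T$ be a Chebyshev polynomial of degree large enough to map $[-b/B,b/B]$ onto $[-1,1]$. The *knobs* are the observables

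$$\xi_i=\mathsf T(\mu_i/B).$$

They lie in $[-1,1]$ on every route.

**Lemma 12** (Independent tuning). *There is $\eta'>0$ such that the following holds for large $D$. Let $f\in C^p(\mathbb R)$ be supported in $[0,1/2]$, with $\|f^{(p)}\|_\infty\le\eta'$, and put*

$$\zeta^f=f-\sum_i\langle f,\psi_i\rangle_h\phi_i.$$

*For every $\xi^\circ\in[-1,1]^n$ and $2\le M\le J$, some route in $[M]^D$ satisfies*

$$\|\xi-\xi^\circ\|_\infty+\|\zeta-\zeta^f\|_\infty=O(h^p).$$

*Its frequencies depend only on $(D,M)$, and $\nu_i\ge1/(2J)$ for $i\le M$.*

*Proof.* Choose $\mu_i^\circ\in[-b,b]$ with $\mathsf T(\mu_i^\circ/B)=\xi_i^\circ$. Set $\beta_i=\mu_i^\circ-\langle f,\psi_i\rangle_h$ and

$$z^\circ=f+\sum_i\beta_i\phi_i,$$

extended by zero to $t<0$. Since $\|f\|_\infty\le\eta'$, a small $\eta'$ ensures $|\beta_i|\le2b$ and $|(z^\circ)^{(p)}|\le1/2$ on $(-\infty,1]$.

Let $a$ be $h^{-p}$ times the $p$th backward difference of the samples of $z^\circ$. Then $|a_k|\le1/2$ and $h^p\Sigma^pa=z^\circ$. Thus (8) gives signs for which $z=z^\circ+O(h^p)$.

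Differencing (8) gives $\|\Sigma(a-q)\|_\infty\le2^{p-1}C_p$. Because $z^\circ$ vanishes to order $p+1$ at $1$, we have $(\Sigma a)_{D-l}=O(h)$ for each fixed $l$. Fix $l\ge2^{p-1}C_p+2$. We can then overwrite the last $l$ signs so that exactly $\lfloor D/2\rfloor$ signs are negative. This changes $z$ by $O(h^p)$.

Assign letter $1$ to the negative signs and letters $2,\dots,M$ cyclically to the positive signs. The frequencies are as claimed.

The products $\phi_i\psi_j$ vanish to order at least $2p+2$ at both endpoints. Euler–Maclaurin therefore gives $\langle\phi_i,\psi_j\rangle_h=\mathbf 1_{\{i=j\}}+O(h^p)$. Hence $\mu=\mu^\circ+O(h^p)$, and both estimates follow. □

## C COUNTER MACHINES AND THEIR FLUID RELAXATION

### C.1 One machine for all surfaces

A *counter machine* is a finite directed graph with distinct start and halt vertices and finitely many integer counters. The graph has no loops. Any two vertices are joined by at most one edge, counting both directions. Each edge either adds a fixed vector with entries in $\{-1,0,1\}$ to the counters or requires one counter to be zero.

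Initially, one counter holds a program $P\ge2$ and the others are zero. An *accepted run* is a directed walk from start to halt that passes its tests.

Fix a universal Turing machine $U$ with constant-factor space overhead for each simulated machine. A program encodes a machine and an optional data string.

**Lemma 13** (Universal counter machine). *There is a counter machine, depending only on $J$, with the following property. Suppose that, for every $j\ge0$, $U(P,j)$ outputs integers $b_2(j),\dots,b_J(j)\in[0,j]$ using space $\mathrm{sp}(j)$, including its input. Then every accepted run ends with*

$$(c_1,\dots,c_J)=\bigl(2^j,2^{b_2(j)},\dots,2^{b_J(j)}\bigr) \tag{10}$$

*for some $j$. For each $j$, such a run exists with length $2^{O(\mathrm{sp}(j))}+O(4^j)$.*

*Proof.* First allow nonnegative counters with ordinary branching on zero. Guess $j$ by an increment loop. Simulate $U$ by storing the two halves of its tape as integers in a fixed base. Each tape step, and each base conversion, takes $2^{O(\mathrm{sp}(j))}$ instructions. A halting computation has $2^{O(\mathrm{sp}(j))}$ steps. Then produce (10) by repeated doubling. The instruction count and all counter values are at most $I=2^{O(\mathrm{sp}(j))}+O(2^j)$.

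It remains to express a positive branch on a counter $c$ using zero tests. Take an auxiliary counter $c'=0$. Decrement $c$ and increment $c'$ one or more times, and test $c=0$. Then reverse the transfer any number of times, and test $c'=0$. This can be completed exactly when $c$ was positive, and completion restores both counters.

The resulting run has length $O(I^2)$. Subdividing edges with operations that add zero gives the required graph property. □

### C.2 Rigidity of fluid runs

Number the edges $1,\dots,E$. A *fluid state* $X=(\pi,c)$ has one real coordinate $\pi_i$ for each vertex and one real coordinate for each counter. Initially, $\pi=\mathbf 1_{\rm start}$ and the counters are as above.

For an edge $e:i\to i'$, let $v_e$ have vertex part $\mathbf 1_{i'}-\mathbf 1_i$ and counter part equal to the increment of $e$. Let $G_e$ project onto the vertex coordinates other than $i,i'$, together with the counter tested by $e$, if there is one. Then $G_ev_e=0$.

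A *fluid run* is a finite sequence of moves $X_l=X_{l-1}+m_lv_{e_l}$ with arbitrary $m_l\ge0$. Its *mass* and *defect* are

$$\mathsf m=\sum_lm_l,\qquad \mathsf d=\sum_lm_l|G_{e_l}X_{l-1}|^2+|\pi_{\rm end}-\mathbf 1_{\rm halt}|^2. \tag{11}$$

**Lemma 14** (Rigidity). *There is a rational $\eta>0$, independent of $P$, with the following property. If $\mathsf d(1+\mathsf m)^3\le\eta$, then some accepted run has all its final counters within $1/4$ of the final fluid counters.*

*Proof.* Put $\epsilon=\eta^{1/3}/(1+\mathsf m)$, so that $\mathsf d\le\epsilon^3$.

Delete all moves with $|G_{e_l}X_{l-1}|>\epsilon$. Their total mass is at most $\epsilon$, so every state changes by $O(\epsilon)$. Merge consecutive remaining moves along the same edge into blocks. Since $G_ev_e=0$, we have $|G_eX|=O(\epsilon)$ at both ends of a block along $e$.

At a junction between two blocks, every vertex coordinate not common to their edges is $O(\epsilon)$. The coordinates of $\pi$ sum to $1$, and distinct edges share at most one vertex. For small $\eta$, the two edges therefore share a vertex $i$, and $\pi=\mathbf 1_i+O(\epsilon)$.

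Likewise, the first block begins at the start vertex and the last ends within $O(\epsilon)$ of the halt vertex. These vertices must belong to the respective edges.

Each block thus begins and ends within $O(\epsilon)$ of an endpoint of its edge. Its mass is nonnegative, so there are two cases. A *traversing* block goes from tail to head and has mass $1+O(\epsilon)$. An *idle* block begins and ends near the same vertex.

Consider a maximal string of idle blocks at a vertex $i$. Its net change in $\pi$ is $O(\epsilon)$, and all its edges meet $i$. For each neighbor $i'$, the change in $\pi_{i'}$ equals, up to sign, the total mass on the unique edge joining $i$ and $i'$. The entire string therefore has mass $O(\epsilon)$, however many blocks it contains.

The traversing blocks form a directed walk from start to halt of length at most $2\mathsf m$. Along this walk, the integer counters differ from the fluid counters by

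$$O\bigl(\epsilon(1+\mathsf m)\bigr)=O(\eta^{1/3}).$$

For small $\eta$, this is less than $1/4$. At a test, the fluid counter is $O(\epsilon)$, so the integer counter is zero. The walk is therefore accepted. □

## D PROOFS OF THE REALIZATION THEOREMS

### D.1 The test observable

Name the $2J+4$ knobs

$$\delta,\ \varrho,\ \vartheta,\ \lambda_0,\ \lambda_1,\ \theta_2,\dots,\theta_J,\ \tau_1,\dots,\tau_J.$$

Let $\ell_0,\dots,\ell_E$ be the Lagrange polynomials for the nodes $0,\dots,E$, and put $\sigma=44p+1$.

When $\delta\ne0$, the pair $(\delta,\zeta)$ defines a fluid run of the machine in Lemma 13. For $k=0,\dots,D-1$, make moves along $e=1,\dots,E$ in order, with masses

$$m_{k,e}=h\,\delta^{-22}\,\ell_e(\delta^{-\sigma}\zeta_k)^2. \tag{12}$$

Write $\mathsf m$, $\mathsf d$, and $c_1,\dots,c_J$ for its mass, defect, and final output counters. Define

$$\begin{aligned}
R_0&=2\eta^{-1}\mathsf d(1+\mathsf m)^3-\lambda_0,\\
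R_1&=\delta c_1-4-2\lambda_1,\\
R_i&=4(8\theta_i/\delta-c_i),\qquad 2\le i\le J.
\end{aligned} \tag{13}$$

Choose $N$, independent of $P$, so that multiplication by $\delta^N$ clears every negative power of $\delta$ in these expressions. By Lemma 11, each $\delta^NR_i$ is then an observable, defined also at $\delta=0$.

Fix an odd integer $\kappa\ge\max\{2N,44\}$, and put $L=2\kappa K$. Set

$$F=\theta_J^L+\sum_{i=1}^J\theta_{\max\{i-1,2\}}^L(1-2J\nu_i\tau_i)^2, \tag{14}$$

$$Y_1=\delta^\kappa-h,\qquad Y_2=F+\sum_{i=0}^J(\delta^NR_i)^2,\qquad Y=Y_2+\mathrm iY_1. \tag{15}$$

We use three properties of this construction.

- On every route, $Y_2\ge0$.
- The program enters only through the initial fluid state. Hence $Y$ is a fixed polynomial in $P$ with observable coefficients, and $|Y|\le P^{O(1)}$.
- As a function of the knobs and signal, $Y$ uses a fixed number of sums, products, and normalized sums $h\sum$. On bounded sets it is therefore $P^{O(1)}$-Lipschitz in the supremum norm, uniformly in $D$.

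All constants so far are independent of the surface. Given an admissible surface, now define

$$b_i(j)=j-\left\lceil a_i(\kappa j)/L\right\rceil\in[0,j].$$

These functions are computable in space $o(j)$. Let $P$ be a program for them. By Lemma 13, there is $H\ge P$ such that every $j$ has an accepted run of length at most $H4^j$.

The choice of $b_i$ gives the implication

$$\delta>0,\quad \delta^\kappa\asymp h,\quad \delta2^j\asymp1,\quad \theta_i\asymp\delta2^{b_i(j)}
\quad\Longrightarrow\quad \theta_i^L\asymp g_i(D). \tag{16}$$

Indeed, the hypotheses give $\theta_i^L\asymp2^{-a_i(\kappa j)}$ and $\kappa j=\log_2D+O(1)$, and the increments of $a_i$ are bounded by $K$.

### D.2 The minimum of the test

**Proposition 15.** *There is $c=c(J,K)$ such that, for $D\ge H^c$ and $2\le M\le J$:*

1. *Every route with at most $M$ distinct letters satisfies $|Y|\ge g_M(D)/c$.*
2. *For every $(\varrho^\circ,\vartheta^\circ)\in[-1,1]^2$, some route in $[M]^D$ satisfies*
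$$(\varrho,\vartheta)=(\varrho^\circ,\vartheta^\circ)+O(h^{K+1}),\qquad |Y|\le H^cg_M(D).$$

*Proof. Lower bound.* Since $g_M\le2h$, we may assume $|Y_1|\le h/2$. As $\kappa$ is odd, this gives $0<\delta\le1$ and $h/2\le\delta^\kappa\le3h/2$.

If some $|R_i|>1$, then $Y_2\ge\delta^{2N}\ge\delta^\kappa\ge h/2$, which suffices. Otherwise, because the knobs lie in $[-1,1]$,

$$\mathsf d(1+\mathsf m)^3\le\eta,\qquad 1\le\delta c_1\le7,\qquad |8\theta_i/\delta-c_i|\le\tfrac14.$$

Lemmas 13 and 14 then give $j$ such that

$$|c_1-2^j|\le\tfrac14,\qquad |8\theta_i/\delta-2^{b_i(j)}|\le\tfrac12.$$

Thus (16) applies to every $i\ge2$.

If $M=J$, use $F\ge\theta_J^L$. If $M<J$, some letter $i\le M+1$ is absent, so $\nu_i=0$ and

$$F\ge\theta_{\max\{i-1,2\}}^L\asymp g_{\max\{i-1,2\}}(D)\ge g_M(D).$$

*Upper bound.* We first choose real values for the signal and knobs. We then realize them by a route.

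Take $\delta=h^{1/\kappa}$, and choose $j$ with $5/2\le\delta2^j<5$. For large $c$, we have $25H\delta\le1$. There is therefore an accepted run $e_1,\dots,e_T$ with output (10) and $T\le\delta^{-3}$.

Let $\chi(t)=e_l$ on the slot $[l\delta^{22},(l+1)\delta^{22})$ for $1\le l\le T$, and let $\chi=0$ elsewhere. Mollify $\chi$ at scale $\delta^{44}$ and multiply by $\delta^\sigma$ to obtain $f$. This function is supported in $[0,3\delta^{19}]$, and

$$\|f^{(p)}\|_\infty=O(\delta^{\sigma-44p})=O(\delta).$$

It therefore satisfies the hypotheses of Lemma 12.

Since $h\le\delta^{44}$, we have $\langle f,\psi_i\rangle_h=O(\delta^{\sigma+19})$. Consequently,

$$\delta^{-\sigma}\zeta_k^f=\chi(t_k)+O(\delta^{19}) \tag{17}$$

outside $T+1$ transition intervals of length $O(\delta^{44})$. Inside those intervals, the left side is $O(1)$.

Form the masses (12) from $(\delta,\zeta^f)$. For comparison, let $m^*_{k,e}$ spread unit mass on edge $e_l$ evenly over the grid points of slot $l$, and vanish otherwise. The comparison run has defect zero and mass $T$. Its states have norm $O(P+T)=O(\delta^{-3})$.

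Each slot contains $(\delta^{22}/h)(1+O(\delta^{22}))$ grid points. Using (17), and $\ell_e(0)=0$ for $e\ge1$, we obtain

$$\sum_{k,e}|m_{k,e}-m^*_{k,e}|
\le\underbrace{O(T\delta^{19})}_{\text{slots}}
+\underbrace{O(T\delta^{22})}_{\text{transitions}}
+\underbrace{O(\delta^{-22}\delta^{38})}_{\text{elsewhere}}
=O(\delta^{16}).$$

Corresponding states of the two runs therefore differ by $O(\delta^{16})$. Bounding $m$ by $m^*+|m-m^*|$ in (11) gives

$$\mathsf d=O(T\delta^{32})+O(\delta^{16}\delta^{-6})=O(\delta^{10}).$$

Since $\mathsf m=O(\delta^{-3})$, it follows that $\mathsf d(1+\mathsf m)^3=O(\delta)$. The output counters equal (10) up to $O(\delta^{16})$.

This fluid run depends on no knob except $\delta$. We may thus choose

$$\lambda_0=2\eta^{-1}\mathsf d(1+\mathsf m)^3,\qquad \lambda_1=\frac{\delta c_1-4}2,\qquad \theta_i=\frac{\delta c_i}8.$$

These values lie in $[-1,1]$ and make every $R_i$ zero.

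Lemma 12 fixes the frequencies in advance. Choose $\tau_i=1/(2J\nu_i)\le1$ for $i\le M$, and $\tau_i=0$ otherwise. Give $\varrho$ and $\vartheta$ their prescribed values. At this point $Y_1=0$ and, by (16),

$$Y_2=\theta_J^L+\sum_{i=M+1}^J\theta_{i-1}^L=O(g_M(D)).$$

Lemma 12 realizes the knobs and signal within $O(h^{K+1})$. This changes $Y$ by at most $P^{O(1)}h^{K+1}$. Since $g_M(D)\ge h^K$, the claim follows. □

### D.3 From the test to the minimax width

*Proof of Theorem 6.* The function $\sqrt t-t^{3/2}$ is concave on $[0,1]$. Hence $S$ is convex and contains $0$ in its interior. Its boundary is traced by

$$\gamma(\vartheta)=\vartheta^2-\tfrac12+\mathrm i(\vartheta^3-\vartheta),\qquad -1\le\vartheta\le1.$$

For a small rational $\epsilon_0>0$, define the output

$$y=\gamma(\vartheta)\bigl[\varrho^2+(1-\varrho^2)\epsilon_0Y\bigr]. \tag{18}$$

By Lemma 11, this is a rational readout of a tree library whose height depends only on $J$ and $K$.

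Choose $\epsilon_0$ so that, on every route, $\epsilon_0|Y|\le1$ and $\epsilon_0\gamma(\vartheta)Y\in S$. The value $\epsilon_0=P^{-c'}$ suffices for a fixed integer $c'$. Then (18) is a convex combination of two points of $S$, so every pure output lies in $S$.

Every point of $S$ has the form $(\varrho^\circ)^2\gamma(\vartheta^\circ)$. Proposition 15(2) approximates it within $H^{O(1)}g_M(D)$ using the library $[M]$. Lemma 2 now shows that the ideal class is exactly $S$. This also proves the upper bound on the width.

For the lower bound, $\operatorname{Re}Y\ge0$ and $\epsilon_0|Y|\le1$ give

$$\bigl|\varrho^2+(1-\varrho^2)\epsilon_0Y\bigr|^2
\ge\varrho^4+(1-\varrho^2)^2\epsilon_0^2|Y|^2
\ge\tfrac12\epsilon_0^2|Y|^2.$$

Moreover, $|\gamma|$ is bounded away from zero. Proposition 15(1) therefore bounds from below the distance between the teacher $0$ and $\mathcal A_D(Q)$, for every $|Q|\le M$. After enlarging $c=c(J,K)$,

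$$H^{-c}g_M(D)\le W_{D,M}\le H^cg_M(D)\qquad(D\ge H^c). \tag{19}$$

Finally, let $C_0$ represent $\varrho^2\gamma(\vartheta)$. The readout (18) has the form $C_0+\epsilon_0C_1(P)$, where $C_1$ is a fixed matrix polynomial with rational coefficients. Decreasing $\epsilon_0$ gives $\|C-C_0\|\le\varepsilon$ and changes only the constants in (6). This form also shows that $C$ is computable as claimed. □

*Proof of Theorem 7.* Use the output $(\varrho,hY_1,hY_2)$, and take the tree height large enough for both constructions. Since $Y$ is bounded, Lemma 2 and Proposition 15(2) identify the ideal class as $[-1,1]\times\{0\}^2$.

Every teacher is at distance at least $h|Y|$ from the output of a route. Proposition 15(1) thus gives the lower bound. Proposition 15(2) gives error at most $O(h^{K+1})+H^chg_M(D)$, which is the upper bound. □

## E PROOFS FOR CLASSIFICATION AND PREDICTION

*Proof of Theorem 8.* The implication $2\Rightarrow1$ is immediate.

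For $1\Rightarrow3$, monotonicity follows from (3). By Lemma 2, the worst-case error of a library is $O(1/D)$ if its ideal class is the full ideal class. Otherwise, that error tends to a positive constant. There are finitely many libraries, so a positive exponent is at least $1$.

Let $\widehat W_{D,M}$ be (3) with the ideal class replaced by $\mathcal A_{2^D}([J])$. It is the square root of a rational that can be found by finite enumeration. Lemma 2 gives $\widehat W_{D,M}=W_{D,M}+O(2^{-D})$. Therefore

$$-\frac{\log(\widehat W_{D,M}+2^{-D})}{\log D}\longrightarrow\alpha_M.$$

Rational approximations to these numbers, with error at most $1/D$, show that $\alpha_M$ is limit-computable.

For $3\Rightarrow2$, choose an integer $K\ge\alpha_J$. For each $M$, take a machine that prints binary expansions of dyadic rationals converging to $\alpha_M$. Let $r_M(i)$ be the last value completed within $\log_2i$ steps, clipped to $[1,K]$. Use the value $1$ if none has been completed. Then $r_M(i)\to\alpha_M$.

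Define

$$a_M(m)=\max_{2\le M'\le M}\left\lfloor\sum_{i=1}^mr_{M'}(i)\right\rfloor.$$

These functions are ordered in $M$, have increments in $[1,K]$, and are computable in space $O(\log m)$. Also $a_M(m)/m\to\alpha_M$. Theorem 6 therefore gives the required exponents.

To obtain ternary weights, multiply $C$ by a common denominator and write the result as a sum of ternary matrices. Run one copy of the tree library for each summand, and add the outputs. Every width is multiplied by the same constant. □

*Proof of Theorem 9.* For part 1, take a Turing machine on a blank tape. Set $a(0)=0$. Let $a(m+1)-a(m)$ equal $K$ if the machine halts within $\log_2(m+1)$ steps, and $1$ otherwise. This function is $K$-admissible.

If the machine never halts, then $a(m)=m$. If it halts, then $a(m)=Km-O(1)$. Theorem 6 computes a readout with law $\Theta(D^{-1})$ in the first case and $\Theta(D^{-K})$ in the second. A predictor would thus solve the halting problem.

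For part 2, take a machine that enumerates a set without repetitions. Slow it so that it never prints on consecutive steps. Let the increment $a(m+1)-a(m)$ equal $2$ if the machine prints at step $\lfloor\log_2\log_2(m+4)\rfloor$, and $1$ otherwise. This function is also admissible.

If the set is finite, then $a(m)=m+O(1)$, and the exponent is $1$. Suppose it is infinite. Step $t$ governs the range $2^{2^t}\le m+4<2^{2^{t+1}}$, whose length dominates all earlier ranges combined. Hence $a(m)/m$ has both $1$ and $2$ as limit points, and no exponent exists.

Finiteness of a computably enumerable set is $\Sigma^0_2$-complete, so it is undecidable with a halting oracle (Soare, 1987). □

*Proof of Theorem 10. Hardness.* Truth of quantified Boolean formulas is PSPACE-complete and decidable in linear space (Sipser, 2013). Given a formula of bit length $n$, let $a(m)=Km$ if it is true, and $a(m)=m$ otherwise.

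The program $P$ of Section D consists of a fixed machine with the formula as data. Thus $\log P=O(n)$ and $\mathrm{sp}(j)=O(n+\log(j+2))$. Lemma 13 permits $H=2^{O(n)}$.

The readout $C_0+P^{-c'}C_1(P)$ is computable in polynomial time. Choose $D=2^{c''n}$, with $c''$ large enough that $2^KH^c\le D^\varepsilon$. By (19), a false formula gives $W_D\ge D^{-1-\varepsilon}$, and a true formula gives $W_D\le D^{-K+\varepsilon}$.

*Membership.* The two thresholds differ by at least a constant times $D^{-2}$. By Lemma 2, it suffices to replace the ideal class by $\mathcal A_{D'}([2])$ for some $D'=O((1+\|C\|)D^2)$ with $D'\ge D$.

The library is fixed, so an endpoint is specified by $O(\log D')$ bits of subword counts. A proposed count vector can be tested nondeterministically by guessing the route one letter at a time and updating its counts. Savitch's theorem makes this test deterministic in polynomial space (Sipser, 2013). Enumerating pairs of count vectors then evaluates the required maximum of minimum squared distances in polynomial space. □

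## F PROOFS OF THE ELEMENTARY BOUNDS

*Proof of Lemma 2.* We recall the standard argument, which applies to any globally Lipschitz blocks $f_i$. A route is the Euler discretization of a piecewise constant vertex-valued control. Its endpoint differs from that control's endpoint by $O(h)$.

Conversely, sum-up rounding gives, for every relaxed control $u$, a vertex-valued grid control $u'$ with

$$\sup_t\left|\int_0^t(u-u')\right|=O(h)$$

(Sager et al., 2012). Along the trajectory of $u$, each $f_i(X(t))$ is Lipschitz in $t$. Integration by parts gives $\int_0^t(u_i-u_i')f_i(X)=O(h)$. Grönwall's inequality then bounds the difference between the trajectories by $O(h)$. Apply $C$. □

*Proof of Proposition 4.* For part 1, the error vector is

$$C\exp\bigl(h^{-1}\log(I+hA_1)\bigr)x-Ce^{A_1}x.$$

It is analytic near $h=0$ and vanishes at $0$. It is therefore identically zero or has a finite integer order.

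For part 2, we have $y(w)=Cx+\sum_i\nu_iCA_ix$. If the vectors $CA_ix$ coincide, then $W_D=0$. Otherwise, some coordinate fills a nondegenerate interval on the ideal class. On pure outputs, that coordinate lies in $(nD)^{-1}\mathbb Z$ for a fixed integer $n$. This gives the lower bound, and Lemma 2 gives the upper bound.

For part 3, put $B_i=A_i-A_1$. Let $\mathcal I$ be the span of products of at least two matrices from $\{A_1,B_2,\dots,B_J\}$ that contain some $B_i$. If every $B_i$ belonged to $\mathcal I$, repeated substitution would express it through arbitrarily long products. Strict triangularity would then force every $B_i$ to vanish.

There is therefore a rational linear functional $\Lambda$ that vanishes on $\mathcal I$ but not on every $B_i$. Its value on the end-to-end matrix is

$$\Lambda\bigl((I+hA_1)^D\bigr)+\sum_i\nu_i\Lambda(B_i).$$

These values lie in a translate of $(nD)^{-1}\mathbb Z$ for a fixed $n$. By Lemma 2, the ideal values fill a nondegenerate interval. The conclusion follows as in part 2. □

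## G APPLICABILITY AND THEORETICAL FRONTIER

The theorems concern a fixed finite operation family, the best route, and exact arithmetic. They make no assertion about training or about limits in which $M$ grows with $D$.

The tree dimension is fixed once $J$ and $K$ are fixed, but it is very large. Making the readout ternary enlarges it by a task-dependent factor. The constants in (6) and (7), and the depth at which those laws begin, also depend on the task.

Three questions remain open:

1. What is the least dimension in which the exponent is undecidable?
2. Is the exponent predictable for almost every readout of a given library?
3. Which laws can occur below every power of $1/D$?
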